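# When Is Detrending Free in Spatial Modal Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial data are often detrended before a modal regression is fitted. We ask when this step lowers the accuracy with which the conditional mode can be estimated. At $\tilde n$ sites of $\mathbb Z^N$, a trend of Hölder smoothness $\alpha$ is added to a stationary field consisting of a response and $d\le 2s+1$ covariates. The field has an exponential moment, a density of smoothness $s>2$, a well-separated conditional mode, and maximal correlation coefficients of order $t^{-\nu}$. If the trend is known, the pointwise minimax rate is $\tilde n^{-(s-1)/D}$ for every $\nu>0$, where $D=2s+d+1$. If it is unknown, we prove that this rate is retained when $N/\alpha<\lambda^*$ and is lost by a power of $\tilde n$ when $N/\alpha>\lambda^*$, where
$$
\lambda^*=\min\Big\{D-2,\ \ D-\frac{D+2}{2}\,\omega,\ \ \frac{2D}{s-1}-2\omega\Big\},\qquad \omega=\frac N{N+\nu}.
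$$
Thus a trend and a dependence that are each harmless can be harmful together. For $\nu\ge N(D-2)/4$ we also determine the minimax exponent for every $\alpha$. The estimator, which is tuned using $(s,\alpha,\nu)$, detrends each frequency band of the density with its own spatial window.

*Key words and phrases:* Maximal correlation, Minimax rate, Modal regression, Random field, Spatial trend.

## 1. Introduction

Modal regression describes a response by its most likely value given the covariates; see Yao and Li (2014) and Chen et al. (2016). Wang and Yao (2025) developed a local linear version for stationary random fields. Their rate under spatial mixing, $\tilde n^{-2/(d+7)}$, is the one available for independent data. Their soil data are not stationary, so they first subtract estimated trends, as Hallin et al. (2009) did for quantile regression. Their Remark 2.4 argues that, under suitable conditions, this leaves the asymptotics unchanged because the trend estimator converges faster than the modal estimator.

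This raises a question. Dependence alone does not change the rate, and neither does a sufficiently smooth trend. What happens when both are present? A slowly varying part of the stationary field is easily mistaken for trend. Removing it alters the distribution whose mode is sought.

Earlier work on a nuisance mean function mostly concerns independent errors. Akritas and Van Keilegom (2001), Efromovich (2005) and Samb (2011) give conditions under which residuals can be used to estimate an error distribution or density. The closest lower bounds are for variance estimation, where Wang et al. (2008) and Cai et al. (2009) showed that a mean of smoothness $\alpha$ on a grid costs $\tilde n^{-2\alpha/N}$. Aronow and Lopatto (2026) and Dobriban et al. (2026) study variance estimation under random design. These results do not cover the conditional mode or the interaction of a trend with spatial dependence.

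For the model in the abstract, we find the smoothness threshold above which detrending is free, at every polynomial mixing rate. It is set by three obstructions.

1. Features of the density that are finer than the error in the estimated trend cannot be located.
2. A smooth component of the stationary field can be exchanged with the trend.
3. Such a component can also be correlated with the local height of the density near its peak, and the trend hides the sign of that correlation.

The cost of the last two depends on the mixing rate. The third can bind already for $s=3$, the smoothness corresponding to the rate of Wang and Yao (2025).

Section 2 gives the model, the estimator and the results. Section 3 evaluates the threshold in examples, and Section 4 states what remains open. All proofs are in the Supplementary Material that follows.

## 2. Spatial Modal Regression with an Unknown Trend

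### 2.1 Model Framework

Let $I_n=\{1,\dots,n\}^N$, $\tilde n=n^N$ and $q=d+1$, with $d\ge1$. We observe
$$
\tilde W_{\mathbf i}=\mu(\mathbf i/n)+W_{\mathbf i},\qquad \mathbf i\in I_n. \tag{2.1}
$$
The trend $\mu:[0,1]^N\to\mathbb R^q$ is deterministic and unknown. The field $W_{\mathbf i}=(\mathbf X_{\mathbf i},Y_{\mathbf i})$ is strictly stationary, with mean zero and marginal density $f$. For a fixed $\mathbf x\in\mathbb R^d$, the target is
$$
m(\mathbf x)=Mode(Y_{\mathbf i}\mid \mathbf X_{\mathbf i}=\mathbf x)=\arg\max_y f(\mathbf x,y).
$$

**Definition 2.1.** The maximal correlation coefficient $\rho^*(t)$ is the supremum of $|\mathrm{Corr}(U,U')|$ over square-integrable functions $U$ of $(W_{\mathbf i})_{\mathbf i\in S}$ and $U'$ of $(W_{\mathbf i})_{\mathbf i\in S'}$, and over finite sets $S,S'\subset\mathbb Z^N$ at distance at least $t$.

A bound on $\rho^*$ implies strong mixing at the same rate, in the sense of Definition 2.2 of Wang and Yao (2025) with bounded $\chi$. For stationary mixing fields with $N\ge2$, the two coefficients are equivalent (Bradley, 1993).

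### 2.2 Multiscale Modal Estimation

Let $K$ be a Schwartz function on $\mathbb R^q$ whose Fourier transform equals one near the origin. Put $K_j=2^{jq}K(2^j\cdot)$, $G_0=K_0$ and $G_j=K_j-K_{j-1}$ for $j\ge1$. We estimate each band $G_j*f$, $0\le j\le J$, using a window of side $\ell_j$.

Fix $j$ and write $\ell=\ell_j$ and $k=\ell^N$. For $\mathbf a\in\mathbb Z^N$, define a target cube and $R+1$ auxiliary cubes by
$$
Q_{\mathbf a}=\mathbf a+\{1,\dots,\ell\}^N,\qquad Q_{\mathbf a,l}=Q_{\mathbf a}+(2(l+1)\ell,0,\dots,0),\quad 0\le l\le R.
$$
Let $p=\lceil2\alpha\rceil$, where $\alpha$ is the smoothness of the trend. Fit a polynomial of degree less than $p$ to the data on $Q_{\mathbf a,l}$ by least squares, and let $\hat\mu_l=\hat\mu_l(\mathbf a,\mathbf i)$ be its value at $\mathbf i\in Q_{\mathbf a}$.

Take weights $\pi_{\mathbf i}\propto\pi(\mathbf i/n)$ that sum to one, where $\pi\ge0$ is smooth, nonzero and compactly supported in $(0,1)^N$. Define
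$$
\hat f_j(w)=\frac1k\sum_{\mathbf a}\sum_{\mathbf i\in Q_{\mathbf a}}\pi_{\mathbf i}\sum_{r=0}^R\frac1{r!}\nabla^rG_j(w-\tilde W_{\mathbf i}+\hat\mu_0)\,[\hat\mu_1-\hat\mu_0,\dots,\hat\mu_r-\hat\mu_0]. \tag{2.2}
$$
Here $\nabla^rG_j$ is the $r$th derivative, viewed as a multilinear form. Our windows satisfy $\ell/n\to0$, so for large $n$ the formula uses only observed sites. Set $\hat f=\sum_{j\le J}\hat f_j$, and let $\hat m(\mathbf x)$ maximize $\hat f(\mathbf x,\cdot)$ over $[-L,L]$, with $L$ as in Subsection 2.3.

The term $r=0$ is a kernel estimator based on residuals, and the other terms correct its bias. Taylor corrections built from separate preliminary estimates appear in Robins et al. (2008) and Koltchinskii and Li (2023). Averaging over the positions of the blocks follows Coifman and Donoho (1995).

### 2.3 Asymptotic Properties

The norm of $C^\beta$ bounds all derivatives of order below $\beta$, together with the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of those of highest order. Constants $c,C$ do not depend on $n$. Fix $s>2$ and $\alpha,\nu,L>0$, and impose the following conditions.

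**C1** The field is strictly stationary, $EW_{\mathbf 0}=0$ and $E\exp|W_{\mathbf 0}|\le L$.

**C2** $\rho^*(t)\le Lt^{-\nu}$ for all $t\ge1$.

**C3** $\|f\|_{C^s(\mathbb R^q)}\le L$.

**C4** $|m(\mathbf x)|\le L$, and $f(\mathbf x,m(\mathbf x))-f(\mathbf x,y)\ge L^{-1}\min\{(y-m(\mathbf x))^2,1\}$ for all $y$.

**C5** $\|\mu\|_{C^\alpha([0,1]^N)}\le L$.

Let $\mathcal R_n=\inf\sup E|\check m-m(\mathbf x)|$. The infimum is over all estimators $\check m$, and the supremum is over all models satisfying C1–C5. Write
$$
D=2s+q,\qquad \lambda=\frac N\alpha,\qquad \omega=\frac N{N+\nu}.
$$
Large $\lambda$ means a rough trend, and large $\omega$ means slow mixing. Below, "$L$ large" means $L\ge L_0(N,d,s,\alpha,\nu,\mathbf x)$.

**Theorem 2.1.** *Suppose that $d\le2s+1$ and $L$ is large, and let*
$$
\lambda^*=\min\Big\{D-2,\ \ D-\frac{D+2}2\,\omega,\ \ \frac{2D}{s-1}-2\omega\Big\}.
$$

*i. If $\lambda<\lambda^*$, then $\mathcal R_n\asymp\tilde n^{-(s-1)/D}$, which is the minimax rate for a known trend.*

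*ii. If $\lambda>\lambda^*$, there is $\delta>0$ such that $\mathcal R_n\ge\tilde n^{-(s-1)/D+\delta}$ for all large $n$.*

**Remark 2.1.** For $s=3$ the rate in part i is $\tilde n^{-2/(d+7)}$, and
$$
\lambda^*=\min\{d+5,\ d+7-\omega(d+9)/2\}.
$$
The usual rate for the trend, $\tilde n^{-1/(\lambda+2)}$, is faster than this modal rate only when $\lambda<(d+3)/2$. Since $\lambda^*>(d+5)/2$, the trend need not be estimated faster than the mode. For $s\ge4$ the first entry of the minimum is never active. The threshold is then strictly increasing in $\nu$, so no polynomial mixing rate is fast enough to be ignored.

Theorem 2.1 follows from two rate bounds. Define
$$
\kappa_0=\frac{s-1}D,\qquad \kappa_1=\frac{s-1}{\lambda+2},\qquad \kappa_2=\frac2{\lambda+2\omega},\qquad \kappa_3=\frac{s-1}{\lambda+\omega(D+2)/2},
$$
and
$$
\kappa_3^+=\frac{(s-1)(\lambda+2)}{(D+2)(\lambda+\omega)},\qquad\text{so that}\qquad \frac1{\kappa_3^+}=\frac\lambda{\lambda+2}\cdot\frac1{\kappa_0}+\frac2{\lambda+2}\cdot\frac1{\kappa_3}. \tag{2.3}
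$$

**Theorem 2.2.** *Let $d\ge1$, $0<\kappa\le\kappa_0$ and $\kappa<\min(\kappa_1,\kappa_2,\kappa_3)$. With the tuning of Subsection 2.4, uniformly under C1–C5 and for all large $n$,*
$$
E|\hat m(\mathbf x)-m(\mathbf x)|\le C\tilde n^{-\kappa}.
$$

**Theorem 2.3.** *Let $d\ge1$, let $L$ be large, and fix $\epsilon>0$. For all large $n$:*

*i. $\mathcal R_n\ge c\tilde n^{-\kappa_0}$, even if the trend is known;*

*ii. $\mathcal R_n\ge\tilde n^{-\kappa_1-\epsilon}$;*

*iii. $\mathcal R_n\ge\tilde n^{-\kappa_2-\epsilon}$;*

*iv. if $d\le2s+1$, then $\mathcal R_n\ge\tilde n^{-\kappa_3^+-\epsilon}$.*

**Corollary 2.1.** *Let $d\ge1$ and let $L$ be large. If $\kappa_3\ge\min(\kappa_0,\kappa_1,\kappa_2)$, then*
$$
\mathcal R_n=\tilde n^{-\min(\kappa_0,\kappa_1,\kappa_2)+o(1)}.
$$
*The hypothesis holds for every $\alpha$ when $\nu\ge N(D-2)/4$.*

**Remark 2.2.** Parts ii–iv of Theorem 2.3 correspond to the three obstructions in Section 1. They use a trend in the response only, whereas Theorem 2.2 allows trends in all coordinates. As $\nu\to\infty$, $\kappa_2$ tends to the exponent $2\alpha/N$ known from variance estimation. As $\nu\to0$, it tends to the exponent $2\alpha/(2\alpha+N)$ of the squared error in the trend.

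### 2.4 Choice of Bandwidth and Windows

Given $\kappa$ as in Theorem 2.2, put $u=\kappa/(s-1)$ and choose $J$ with $2^J\asymp\tilde n^u$. The restrictions on $\kappa$ allow us to pick $x_0$ and $x_1$ with
$$
\omega\kappa<x_0<1-\frac{\lambda\kappa}2,\qquad u\max\Big\{2,\frac{\omega(D+2)}2\Big\}<x_1<1-\lambda u.
$$
Set $\ell_j=\lceil n^{(1-j/J)x_0+(j/J)x_1}\rceil$.

Write $H=2^j$, $k=\ell_j^N$ and $b=(\ell_j/n)^\alpha=(k/\tilde n)^{1/\lambda}$. There is $\varepsilon\in(0,1)$ such that, for all $0\le j\le J$,
$$
\max\big\{Hk^{-1/2},\ \ Hb,\ \ \tilde n^{\kappa}H^{3-s}b^2,\ \ \tilde n^{\kappa}H^{2+q/2}k^{-1/\omega}\big\}\le C\tilde n^{-\varepsilon}. \tag{2.4}
$$
Indeed, the logarithm of each entry is affine in $j$ up to a bounded error. The inequalities for $x_0$ and $x_1$ give (2.4) at $j=0$ and $j=J$, respectively. Finally, take a fixed integer $R\ge2/\varepsilon$.

## 3. Numerical Examples

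The values in this section are exact evaluations of the formulas above. Table 1 gives the critical smoothness $\alpha^*=N/\lambda^*$ for planar data. Detrending is free above $\alpha^*$ and costly below it.

**Table 1:** Critical trend smoothness for $N=2$

| $(d,s)$ | $\nu\to0$ | $\nu=1$ | $\nu=2$ | $\nu=6$ | $\nu\to\infty$ |
|---|---|---|---|---|---|
| $(1,3)$ | $2/3$ | $3/7$ | $4/11$ | $1/3$ | $1/3$ |
| $(4,3)$ | $4/9$ | $3/10$ | $8/31$ | $2/9$ | $2/9$ |
| $(1,4)$ | $1/2$ | $3/8$ | $6/17$ | $12/37$ | $3/10$ |
| $(1,5)$ | $1/2$ | $3/7$ | $2/5$ | $4/11$ | $1/3$ |

The first row has the dimensions of the soil analysis in Wang and Yao (2025). There, slow mixing can nearly double the smoothness required of the trend.

In the last row, take $\alpha=7/20$ and $\nu=6$. The rate $\tilde n^{-1/3}$ is attainable if the trend is known. It is also attainable if the trend is unknown and the sites are independent. With both the unknown trend and the dependence, Corollary 2.1 gives $\mathcal R_n=\tilde n^{-28/87+o(1)}$.

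## 4. Concluding Remarks

Under C1–C5 with $d\le2s+1$, the boundary between free and costly detrending is an explicit function of the two smoothness indices and the mixing rate.

Several questions remain. When $\kappa_3<\min(\kappa_0,\kappa_1,\kappa_2)$, our upper and lower bounds on the exponent do not match. At $\lambda=\lambda^*$ they give only $\mathcal R_n=\tilde n^{-\kappa_0+o(1)}$. For $d>2s+1$, the condition $\lambda<\lambda^*$ is still sufficient, but we have not shown that its second entry is necessary. Finally, the upper bound concerns the estimator (2.2) with known indices. It does not cover adaptive tuning, the ordinary two-step local linear estimator, or mixing coefficients that grow with the cardinalities of the sets.

## Supplementary Material

Throughout, $\|\cdot\|_a$ applied to a random variable is its $L^a$ norm.

### S1. Proof of Theorem 2.2

We use the following consequence of Theorem 2.1 of Utev and Peligrad (2003). Suppose that $U_1,U_2,\dots$ are centered and that any two disjoint subfamilies have maximal correlation at most $1/2$. Then, for $a\ge2$,
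$$
E\Big|\sum U_i\Big|^a\le C_a\Big\{\sum E|U_i|^a+\Big(\sum EU_i^2\Big)^{a/2}\Big\}. \tag{S.1}
$$
Splitting $\mathbb Z^N$ into boundedly many sparse sublattices shows that, under C2, (S.1) also holds for centered functions $g_{\mathbf i}(W_{\mathbf i})$.

Steps 1–4 prove that
$$
\sup_w\|\partial_y\hat f(w)-\partial_yf(w)\|_2\le C\tilde n^{-\kappa}. \tag{S.2}
$$
Fix $w$ and $j$, and put $G=\partial_yG_j$. If $g$ is a partial derivative of order $a$ of $G$, evaluated at $w-\cdot$, then
$$
\sup|g|\le CH^{a+1+q},\qquad \|g(W_{\mathbf 0})\|_2\le CH^{a+1+q/2},\qquad |Eg(W_{\mathbf 0})|\le CH^{a+1-s}. \tag{S.3}
$$
The first two bounds follow by scaling. The third follows from C3, because all moments of $G_j$ vanish for $j\ge1$. Since $u\le1/D$, we also have $H^{q+1}\le C\tilde n$.

**Step 1: Expansion.** Write
$$
\hat\mu_l-\mu(\mathbf i/n)=\zeta_l=b_l+\xi_l,
$$
where $b_l$ is deterministic and $\xi_l$ is the least squares fit to $W$. The Gram matrix of the rescaled monomials on a cube converges to a positive definite limit. Hence the fitting weights are $O(1/k)$, and C5 gives $|b_l|\le Cb$.

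Each coordinate of $\xi_l$ is a linear combination of boundedly many block means, with coefficients that are bounded functions of $\mathbf i-\mathbf a$. A *block mean* is a variable
$$
\bar U=k^{-1}\sum_{\mathbf u\in Q_{\mathbf a,l}}c_{\mathbf u}W^{(r)}_{\mathbf u},
$$
where the $c_{\mathbf u}$ are bounded and $W^{(r)}$ is a coordinate of $W$. By C1 and (S.1), $\|\bar U\|_a\le C_ak^{-1/2}$ for every $a$.

Put $v=w-W_{\mathbf i}$. After differentiation in $y$, the innermost sum in (2.2) is
$$
\sum_{r=0}^R\frac1{r!}\nabla^rG(v+\zeta_0)[\zeta_1-\zeta_0,\dots,\zeta_r-\zeta_0].
$$
Expand $\nabla^rG(v+\zeta_0)$ to degree $R-r$ in $\zeta_0$. The total remainder is at most $CH^{q+1}(H\max_l|\zeta_l|)^{R+1}$. By (2.4) and the choice of $R$, its $L^2$ norm is $O(\tilde n^{-1})$.

The polynomial part is affine in each of $\zeta_1,\dots,\zeta_R$. By the binomial theorem, it equals $G(v)$ when these all vanish. It is therefore $G(v)$ plus boundedly many constant multiples of terms
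$$
g(W_{\mathbf i})\,\zeta_{l_1}\cdots\zeta_{l_a},\qquad 1\le a\le R,\qquad l_1\notin\{l_2,\dots,l_a\}. \tag{S.4}
$$
Here $g$ is as in (S.3), and each $\zeta_l$ stands for one of its coordinates.

**Step 2: The leading term.** Every site lies in exactly $k$ target cubes. The terms $G(v)$, summed over $j$, thus give
$$
\sum_{\mathbf i}\pi_{\mathbf i}\,\partial_yK_J(w-W_{\mathbf i}).
$$
This is the estimator for a known trend. Its bias is $O(2^{J(1-s)})$. By (S.1), its standard deviation is $O(\tilde n^{-1/2}2^{J(1+q/2)})$. Both are $O(\tilde n^{-\kappa})$, because $u\le1/D$.

**Step 3: Fluctuations of the other terms.** In (S.4), substitute $\zeta_l=b_l+\xi_l$ and $g=Eg+g^\circ$, where $Eg=Eg(W_{\mathbf 0})$. Consider a resulting term with $a'$ factors of type $\xi$. Its contribution is a sum of boundedly many expressions $\tilde n^{-1}\sum_{\mathbf a}S_{\mathbf a}$, where
$$
S_{\mathbf a}=\Xi\,\bar U_1\cdots\bar U_{a'},\qquad \Xi=k^{-1}\sum_{\mathbf i\in Q_{\mathbf a}}c_{\mathbf i}\,g^\circ(W_{\mathbf i})\quad\text{or}\quad \Xi=k^{-1}\sum_{\mathbf i\in Q_{\mathbf a}}c_{\mathbf i}\,Eg.
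$$
The coefficients are deterministic and satisfy $|c_{\mathbf i}|\le Cb^{a-a'}$.

Group the points $\mathbf a$ by their residues modulo $(2R+5)\ell$. There are $O(k)$ groups, each with $O(\tilde n/k)$ members. Within a group, the $S_{\mathbf a}$ depend on sets at mutual distance at least $\ell$, and $\ell\to\infty$. By (S.1) and Minkowski's inequality,
$$
\mathrm{sd}\Big(\tilde n^{-1}\sum_{\mathbf a}S_{\mathbf a}\Big)\le C(k/\tilde n)^{1/2}\max_{\mathbf a}\mathrm{sd}(S_{\mathbf a}). \tag{S.5}
$$

For the first form of $\Xi$, (S.1) and (S.3) give
$$
\|\Xi\|_2\le\Lambda:=Cb^{a-a'}H^{a+1+q/2}k^{-1/2},\qquad |\Xi|\le C\tilde n\Lambda.
$$
Interpolation yields $\|\Xi\|_{2+\varepsilon}\le C\tilde n^{\varepsilon/2}\Lambda$. By Hölder's inequality and (2.4),
$$
\|S_{\mathbf a}\|_2\le C\tilde n^{\varepsilon/2}k^{-1/2}H^{1+q/2}(Hb)^{a-a'}(Hk^{-1/2})^{a'}\le Ck^{-1/2}H^{1+q/2}.
$$
For the second form, $S_{\mathbf a}$ is deterministic if $a'=0$. Otherwise $\|S_{\mathbf a}\|_2\le CH^{2-s}k^{-1/2}$. In all cases, (S.5) is at most $C\tilde n^{-1/2}H^{1+q/2}$.

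**Step 4: Means of the other terms.** Note that $\ell^{-\nu}k^{-1}=k^{-1/\omega}$. There are four cases.

(a) *The term contains $g^\circ$.* Its mean is zero if $a'=0$. Otherwise the target cube is at distance at least $\ell$ from the auxiliary cubes, and C2 gives
$$
|ES_{\mathbf a}|\le C\ell^{-\nu}\Lambda k^{-a'/2}\le CH^{2+q/2}k^{-1/\omega}.
$$

(b) *The term contains $Eg$ and $\xi_{l_1}$.* No other factor uses the cube $Q_{\mathbf a,l_1}$. The mean is zero if $a'=1$. Otherwise C2 gives
$$
|ES_{\mathbf a}|\le CH^{a+1-s}b^{a-a'}\ell^{-\nu}k^{-a'/2}\le CH^{3-s}k^{-1/\omega}.
$$

(c) *The term contains $Eg$ and at least two factors of type $b$.* Then $|ES_{\mathbf a}|\le CH^{3-s}b^2$.

(d) *The term contains $Eg$, and $b_{l_1}$ is its only factor of type $b$.* By stationarity, $E(\xi_{l_2}\cdots\xi_{l_a})$ depends only on $\mathbf z=\mathbf i-\mathbf a$, and it is $O(k^{-(a-1)/2})$. For fixed $\mathbf z$,
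$$
b_{l_1}=\sum_{\mathbf u}\gamma_{\mathbf z}(\mathbf u)\,\mu((\mathbf i+\mathbf u)/n).
$$
The weights $\gamma_{\mathbf z}$ do not depend on $\mathbf i$. They have bounded absolute sum, are supported in $|\mathbf u|\le C\ell$, and annihilate polynomials of degree less than $p$. Since $\pi$ is smooth and $p\ge2\alpha$,
$$
\sum_{\mathbf i}\pi_{\mathbf i}b_{l_1}=\sum_{\mathbf i}\mu(\mathbf i/n)\sum_{\mathbf u}\gamma_{\mathbf z}(\mathbf u)\pi_{\mathbf i-\mathbf u}=O((\ell/n)^p)=O(b^2).
$$
Averaging over $\mathbf z$ bounds the mean contribution by $CH^{2-s}b^2$.

Altogether, the terms (S.4) and the remainder at level $j$ have $L^2$ norm at most
$$
C\big\{\tilde n^{-1/2}H^{1+q/2}+H^{3-s}b^2+H^{2+q/2}k^{-1/\omega}+\tilde n^{-1}\big\}.
$$
The first term sums geometrically over $j$ to $O(\tilde n^{-\kappa})$. By (2.4), the others sum to $O(\tilde n^{-\kappa-\varepsilon}\log\tilde n+\tilde n^{-1}\log\tilde n)$. This proves (S.2).

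**Step 5: From the derivative to the mode.** Let $\mathcal E(y)=\partial_y(\hat f-f)(\mathbf x,y)$, and abbreviate $m=m(\mathbf x)$ and $\hat m=\hat m(\mathbf x)$. By C4 and the definition of $\hat m$,
$$
c(\hat m-m)^2\le f(\mathbf x,m)-f(\mathbf x,\hat m)\le\int_m^{\hat m}\mathcal E(y)\,dy.
$$
If $t<|\hat m-m|\le2t$, then $ct^2\le\int_{m-2t}^{m+2t}|\mathcal E|$. By (S.2) and Markov's inequality, this event has probability at most $C\tilde n^{-2\kappa}t^{-2}$. Summing over dyadic multiples of $t$ gives
$$
P(|\hat m-m|>t)\le C\tilde n^{-2\kappa}t^{-2}.
$$
Integrating in $t$ completes the proof. ∎

### S2. Tools for the Lower Bounds

Let $\mathbf e$ be the unit vector in the response direction, and let $\phi$ be the standard normal density on $\mathbb R^q$.

We use the standard testing reduction (Tsybakov, 2009, Chapter 2). Take two laws for $W$ that satisfy C1–C4 and whose modes differ by $2r$. Combine each with an independent random trend that satisfies C5 with probability tending to one. If the two resulting laws of the data are within total variation distance $1/2$, then $\mathcal R_n\ge r/5$ for large $n$.

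**Lemma S.1.** *Let $f_*(\mathbf x,\cdot)$ be twice continuously differentiable and vanish at infinity. Suppose it has a unique maximizer $m_*$, with negative second derivative there. Suppose that $f(\mathbf x,\cdot)$ and its first two derivatives converge uniformly to those of $f_*(\mathbf x,\cdot)$. Then C4 eventually holds for $L$ large, and*
$$
m(\mathbf x)-m_*=\{1+o(1)\}\,\frac{\partial_yf(\mathbf x,m_*)}{|\partial_y^2f_*(\mathbf x,m_*)|}.
$$

*Proof.* On a fixed neighborhood of $m_*$, the function $f(\mathbf x,\cdot)$ is eventually uniformly strongly concave. Outside that neighborhood it stays a fixed distance below its maximum. This gives C4 and $m(\mathbf x)\to m_*$. The mean value theorem applied to $\partial_yf$ gives the formula. ∎

Fix a smooth $B\ge0$, compactly supported in $(-1,1)^N$, with $\sum_{\mathbf j}B(\cdot-\mathbf j)=1$. For an integer $\ell\le n$, put $k=\ell^N$. With independent standard normal variables $\eta_{\mathbf j}$, define
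$$
\Gamma(\mathbf t)=\frac{\sum_{\mathbf j\in\mathbb Z^N}B((\mathbf t-\mathbf j)/\ell)\,\eta_{\mathbf j}}{\{\sum_{\mathbf j}B(\mathbf j/\ell)^2\}^{1/2}},\qquad \mathbf t\in\mathbb R^N.
$$
On the lattice, $\Gamma_{\mathbf i}=\Gamma(\mathbf i)$ is a stationary Gaussian field with unit variance and dependence range $C\ell$. Its covariance matrix has operator norm at most $Ck$.

**Lemma S.2.** *i. If $\theta=(\ell/n)^\alpha\tilde n^{-\delta}$ for a fixed $\delta>0$, then $\|\theta\Gamma(n\,\cdot)\|_{C^\alpha([0,1]^N)}\to0$ in probability.*

*ii. Suppose that, given $\Gamma$, the $W_{\mathbf i}$ are independent with densities $p(\cdot\mid\Gamma_{\mathbf i})$. Suppose that $p(\cdot\mid g)$ is a smooth positive family whose Fisher information in $g$ is at most $\mathcal I\le Ck^{-1/\omega}$. Then C2 holds for $L$ large.*

*Proof.* i. Each derivative of $\Gamma(\ell\,\cdot)$ is Gaussian with bounded variance. Its $L^a([0,n/\ell]^N)$ norm therefore has $a$th moment $O(\tilde n)$. Apply Sobolev's embedding with $a$ large. With probability tending to one, all derivatives up to order $\lceil\alpha\rceil$ are bounded by $\tilde n^{\delta/2}$ on this cube. Rescaling costs a factor $C(n/\ell)^\alpha$ in the Hölder norm.

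ii. Let $U$ be a bounded function of finitely many $W_{\mathbf i}$, and put $F=E(U\mid\Gamma)$. Then $\partial F/\partial\Gamma_{\mathbf i}$ is the conditional covariance of $U$ with the score at site $\mathbf i$. Given $\Gamma$, these scores are orthogonal, so Bessel's inequality gives $|\nabla F|^2\le\mathcal I\,\mathrm{Var}(U\mid\Gamma)$. By the Gaussian Poincaré inequality,
$$
\mathrm{Var}(F)\le Ck\,E|\nabla F|^2\le Ck\mathcal I\,\mathrm{Var}(U).
$$
If $U$ and $U'$ use disjoint sets of sites, their covariance equals that of their conditional expectations. Hence $\rho^*(1)\le Ck\mathcal I\le C\ell^{-\nu}$. Since $\rho^*(t)=0$ for $t>C\ell$, C2 follows. ∎

### S3. Proof of Theorem 2.3

Put $w_*=(\mathbf x,0)$. Choose a smooth $\psi$, supported in the unit ball, with zero integral and zero first moments, such that
$$
\partial_y\psi(0)\ne0,\qquad \partial_y^2\psi(0)\ne0,\qquad |\psi|\le\tfrac12\min_{|w-w_*|\le1}\phi(w).
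$$

**Part i.** Take $\mu=0$ and independent sites with densities $f_\pm=\phi\pm h^s\psi((\cdot-w_*)/h)$. By Lemma S.1, C1–C5 hold and the modes differ by order $h^{s-1}$. The Kullback–Leibler divergence between the samples is $O(\tilde nh^D)$. Choose $h=c\tilde n^{-1/D}$ with $c$ small.

**Part ii.** Fix any $u>1/(\lambda+2)$, and choose $x$ with $2/(\lambda+2)<x<\min(2u,1)$. Put $h=\tilde n^{-u}$ and $\ell=\lceil n^x\rceil$.

Let $\vartheta$ be smooth and compactly supported on $\mathbb R^d$, with $|\vartheta|\le1$, $\vartheta(\mathbf x)\ne0$ and mean zero under the standard normal law. Take independent sites with densities
$$
f_\pm(\mathbf x',y)=\phi(\mathbf x',y)\{1\pm h^s\vartheta(\mathbf x')\sin(y/h)\}.
$$
These have mean zero and satisfy C1–C4. Their modes differ by order $h^{s-1}$.

Under both hypotheses, let
$$
\mu(\mathbf i/n)=\mu_{\mathbf i}\mathbf e,\qquad \mu_{\mathbf i}=\sum_{\mathbf j}\eta_{\mathbf j}B(\mathbf i/\ell-\mathbf j),
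$$
with the same formula between lattice points. The sum runs over those $\mathbf j$ whose bump meets the domain. The matrix $\mathbf B=(B(\mathbf i/\ell-\mathbf j))$ has row sums one and column sums at most $k'=(2\ell)^N$. Hence $\|\mathbf B^T\mathbf B\|\le k'$.

In this part, give $\eta$ the centered Gaussian prior with precision matrix $2k'I-\mathbf B^T\mathbf B$. Its coordinates have variance at most $1/k'$. Therefore
$$
\|\mu\|_{C^\alpha}=O_p\big(k^{-1/2}(\log\tilde n)^{1/2}(n/\ell)^\alpha\big)=o_p(1),
$$
because $x>2/(\lambda+2)$.

Let $p_0$ be the mixture density of the data when the noise has density $\phi$. In that model the posterior precision is $2k'I$. Thus the $\eta_{\mathbf j}$ are *a posteriori independent* normal variables, with variance $\tau^2=1/(2k')$. Write $E_0$ for this posterior expectation. The mixture densities under $f_\pm$ are $p_0Z(\pm h^s)$, where
$$
Z(z)=E_0\prod_{\mathbf i\in I_n}(1+zg_{\mathbf i}),\qquad g_{\mathbf i}=\vartheta(\mathbf X_{\mathbf i})\sin\{(\tilde Y_{\mathbf i}-\mu_{\mathbf i})/h\}.
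$$
We show that $Z(h^s)/Z(-h^s)\to1$ uniformly in the data. The argument combines a polymer estimate of Kotecký–Preiss (1986) type with the truncation of $\log Z$ used by Barvinok (2016).

*A disc without zeros.* Join two sites if their sup-norm distance is less than $2\ell$. Closed neighborhoods then have at most $\Delta=(4\ell)^N$ sites. Under $E_0$, the $g_{\mathbf i}$ on disjoint nonadjacent sets are independent.

Let $|z|\le z_0=1/(8e\Delta)$, and let $Z_V$ denote the expectation of the product restricted to $V$. We claim that $Z_V\ne0$ and $|Z_V/Z_{V\setminus\mathbf i}-1|\le1/\Delta$ for $\mathbf i\in V$. Expanding the product gives
$$
Z_V-Z_{V\setminus\mathbf i}=\sum_Sz^{|S|}\,E_0\Big(\prod_{\mathbf i'\in S}g_{\mathbf i'}\Big)Z_{V\setminus\bar S}.
$$
Here $S$ ranges over the connected subsets of $V$ containing $\mathbf i$, and $\bar S$ is the closed neighborhood of $S$. By induction on $|V|$,
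$$
|Z_{V\setminus\bar S}/Z_{V\setminus\mathbf i}|\le(1-1/\Delta)^{-\Delta|S|}\le4^{|S|}.
$$
There are at most $(e\Delta)^{r-1}$ such sets of size $r$ (Borgs et al., 2013). The claim follows from $\sum_{r\ge1}(e\Delta)^{r-1}(4z_0)^r\le1/\Delta$.

Since $Z(0)=1$ and $Z$ has degree at most $\tilde n$, we obtain $\log Z(z)=\sum_{r\ge1}c_rz^r$ with $|c_r|\le\tilde nz_0^{-r}$. Moreover, $h^s/z_0\le Ckh^s\le Ch^{s-2}$. For a sufficiently large fixed $r_0$, the terms with $r>r_0$ therefore contribute $o(1)$ at $z=\pm h^s$.

*The odd coefficients.* Let $S$ have odd size $a\le r_0$. Expanding the sines, we bound $|E_0\prod_Sg_{\mathbf i}|$ by the largest modulus of the characteristic function of a sum $\sum_S\pm\mu_{\mathbf i}$ at $1/h$.

Write such a sum as $\sum_{\mathbf j}t_{\mathbf j}\eta_{\mathbf j}$. At most $2^Na$ coefficients are nonzero. By the partition of unity, $\sum t_{\mathbf j}$ is an odd integer. Hence $\sum t_{\mathbf j}^2\ge1/(2^Na)$, and
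$$
\Big|E_0\prod_Sg_{\mathbf i}\Big|\le\exp(-c\tau^2/h^2)\le\exp(-c'\tilde n^{2u-x}).
$$
The coefficient of $z^a$ in $Z$ is at most $\tilde n^a$ in modulus. For odd $a\le r_0$, it is smaller than every negative power of $\tilde n$.

For odd $r\le r_0$, $c_r$ is a fixed polynomial in these coefficients, and each of its monomials contains a coefficient of odd index. Thus $c_r\to0$ uniformly. The even terms cancel in $\log Z(h^s)-\log Z(-h^s)$, so this difference tends to zero.

The testing reduction gives $\mathcal R_n\ge c\tilde n^{-(s-1)u}$. Taking $u$ close to $1/(\lambda+2)$ proves part ii.

**Part iii.** We absorb a random trend into the noise, as Wang et al. (2008) did for independent errors, but now at a larger spatial scale.

Let $V_{\mathbf i}$ be independent with density $f_*$. Under $f_*$, the covariates are standard normal and independent of the response. The response has the density proportional to $\exp(2y-e^y)$, translated to have mean zero. This density has bounded derivatives, finite Fisher information and a nonzero third derivative at its mode $m_*$.

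Take $\ell=\lceil n^{2\omega/(\lambda+2\omega)}\rceil$ and $\theta=(\ell/n)^\alpha\tilde n^{-\delta}$. Then
$$
\theta^2\asymp\tilde n^{-\kappa_2-2\delta},\qquad \theta^2\le Ck^{-1/\omega}.
$$
Compare the two models
$$
(W,\mu)=(V,\ \theta\Gamma(n\,\cdot)\mathbf e)\qquad\text{and}\qquad(W,\mu)=(V+\theta\Gamma\mathbf e,\ 0).
$$
They give exactly the same law to the data. Lemma S.2 supplies C5 for the first and C2 for the second.

The marginal density $f$ in the second model is a Gaussian convolution of $f_*$. It satisfies C1 and C3, and
$$
\partial_yf(\mathbf x,m_*)=\tfrac12\theta^2\partial_y^3f_*(\mathbf x,m_*)+O(\theta^4).
$$
By Lemma S.1, C4 holds and the modes differ by order $\theta^2$. Taking $\delta$ small proves part iii.

**Part iv.** Put $u_*=(\lambda+2)/\{(D+2)(\lambda+\omega)\}$. Since $u_*\omega(D+2)/2<1$, we can take $u>u_*$ arbitrarily close to $u_*$ with $u\omega(D+2)/2<1$. Set
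$$
h=\tilde n^{-u},\qquad \beta=h^{(D+2)/4},\qquad A=\beta h^{-q/2},\qquad \ell=\lceil\beta^{-2\omega/N}\rceil.
$$
Then $\ell\le n$ for large $n$, and
$$
\beta^2\asymp k^{-1/\omega},\qquad \beta/h\to0,\qquad A\beta/h=h^s.
$$
Also $A=h^{(2s+2-q)/4}\le1$. This is the only use of $d\le2s+1$.

Given $\Gamma$, let the $V_{\mathbf i}$ be independent with densities $p(\cdot\mid\Gamma_{\mathbf i})$, where
$$
p(v\mid g)=\phi(v)+A\sin(g)\,\psi((v-w_*)/h)\ \ge\ \phi(v)/2.
$$
The two noise fields are
$$
W^\pm_{\mathbf i}=V_{\mathbf i}\pm\beta\Gamma_{\mathbf i}\mathbf e.
$$
In both, the same hidden variable changes the local height of the density and shifts the response. Only the direction of the shift differs.

*Conditions C1 and C2.* Both fields are stationary, have mean zero and have bounded exponential moments. The Fisher information of $g\mapsto p(\cdot\mp\beta g\mathbf e\mid g)$ is at most
$$
C(\beta^2+\beta^2A^2h^{q-2}+A^2h^q)\le C\beta^2\le Ck^{-1/\omega}.
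$$
Lemma S.2 therefore gives C2.

*The modes.* Let $\Gamma_0$ be standard normal, and let $\phi_\beta$ be the normal density obtained from $\phi$ by raising the response variance to $1+\beta^2$. Since $E\sin\Gamma_0=0$, the marginal densities are
$$
f_\pm(w)=\phi_\beta(w)\mp h^s\psi_\pm((w-w_*)/h),
$$
where
$$
\psi_\pm(v)=E\Big[\Gamma_0\sin\Gamma_0\int_0^1\partial_y\psi\big(v\mp t(\beta/h)\Gamma_0\mathbf e\big)\,dt\Big].
$$
Every derivative of $\psi_\pm$ is bounded uniformly in $n$, so C3 holds. Moreover,
$$
\partial_y\psi_\pm(0)\to e^{-1/2}\partial_y^2\psi(0)\ne0,\qquad \partial_y\phi_\beta(w_*)=0.
$$
By Lemma S.1, C4 holds and the modes differ by order $h^{s-1}$.

*Hiding the sign.* Under both hypotheses take $\mu=\theta\Gamma'(n\,\cdot)\mathbf e$, where $\Gamma'$ is an independent copy of $\Gamma$ and $\theta=(\ell/n)^\alpha\tilde n^{-\delta}$. By Lemma S.2, C5 holds with probability tending to one.

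Put $\sigma=(\theta^2+\beta^2)^{1/2}$ and rotate the two Gaussian fields:
$$
M=(\theta\Gamma'\pm\beta\Gamma)/\sigma,\qquad M'=(\theta\Gamma\mp\beta\Gamma')/\sigma.
$$
Under either sign, $M$ and $M'$ are independent copies of $\Gamma$. Given $(M,M')$, the variables $\tilde W_{\mathbf i}-\sigma M_{\mathbf i}\mathbf e$ are independent with densities
$$
p\big(\cdot\mid(\theta M'_{\mathbf i}\pm\beta M_{\mathbf i})/\sigma\big).
$$
The divergence between $p(\cdot\mid g)$ and $p(\cdot\mid g')$ is at most their chi-squared distance. This is at most $CA^2h^q(g-g')^2=C\beta^2(g-g')^2$.

Revealing $(M,M')$ can only increase the divergence. The divergence between the two laws of the data is therefore at most
$$
C\tilde n\,\beta^2\,\frac{\beta^2}{\theta^2}\le C\tilde n^{\,1+2/\lambda-u(D+2)(1+\omega/\lambda)+2\delta}.
$$
Since $u>u_*$, the exponent is negative for small $\delta$. Hence $\mathcal R_n\ge c\tilde n^{-(s-1)u}$. As $(s-1)u_*=\kappa_3^+$, part iv follows. ∎

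### S4. Proofs of Theorem 2.1 and Corollary 2.1

For $i=1,2,3$, the inequality $\kappa_i>\kappa_0$ is equivalent, respectively, to
$$
\lambda<D-2,\qquad \lambda<\frac{2D}{s-1}-2\omega,\qquad \lambda<D-\frac{D+2}2\,\omega.
$$

If $\lambda<\lambda^*$, apply Theorem 2.2 with $\kappa=\kappa_0$ and Theorem 2.3 i. For a known trend, Steps 2 and 5 of Section S1 give the same upper bound for every $\nu>0$.

If $\lambda>\lambda^*$, one of $\kappa_1,\kappa_2,\kappa_3$ is less than $\kappa_0$. By (2.3), $\kappa_3<\kappa_0$ implies $\kappa_3^+<\kappa_0$. Parts ii–iv of Theorem 2.3 then give the polynomial loss. This proves Theorem 2.1.

Under the hypothesis of Corollary 2.1, Theorem 2.2 and parts i–iii of Theorem 2.3 give the same exponent. Finally, $\nu\ge N(D-2)/4$ is equivalent to $\omega(D+2)/2\le2$, that is, to $\kappa_3\ge\kappa_1$. ∎
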